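# Joint Resampling in Heteroscedastic Linear Regression: the Price of Exactness and the Range of Sign Flipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling-based multiple testing in regression computes one matrix of $B$ observed and resampled statistics for each of $m$ coefficients, and reuses it for every subset and every combining function. We study when this is possible with $n$ observations of unequal variance. Our schemes may be nonlinear and randomized, but must be location equivariant with finitely many slopes, the observed statistic having the largest slope. For almost every design and $2\le K\le m$, an exact scheme with $B=2^{K-1}$ exists if and only if $n\ge Km$. Necessity holds even if exactness is required only for Gaussian errors with nearly equal variances. For well-conditioned Gaussian designs with $m/n\to\kappa\in(0,1/K)$, a linear observed statistic of such a scheme has asymptotic efficiency at most $(1-K\kappa)/(1-\kappa)$, for all but a vanishing fraction of coefficients. Flipping the signs of $K$ blockwise estimates attains both bounds. Finally, for Gaussian errors with comparable variances and well-conditioned designs with leverages $O(m/n)$, sign-flipped scores with fixed $B$ are asymptotically valid uniformly over all subsets and combining functions when $m=o(n^{2/3})$. This rate is sharp over such designs.

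**Keywords:** closed testing, exact test, heteroscedasticity, linear regression, sample splitting, sign flipping

## 1 Introduction

A regression analysis with many predictors usually involves questions about many sets of coefficients. The maxT method (Westfall and Young, 1993) and closed testing (Marcus et al., 1976; Goeman and Solari, 2011) answer them simultaneously, provided that a test is available for each set.

Vesely, Goeman and Finos (2022) obtain all these tests from a single matrix, whose first row holds the observed statistics and whose other rows hold resampled ones. They fill it with the sign-flipped scores of Hemerik et al. (2020) and De Santis et al. (2025), and reach high dimensions by sample splitting (Wasserman and Roeder, 2009; Meinshausen et al., 2009). Their joint theory is asymptotic, for a fixed set and equal error variances. They leave open the finite-sample behavior, the role of the combining function and the robustness of the method. These questions are pressing because the fitted models may have nearly as many variables as observations.

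We address them for the regression in which the tests are computed, allowing unequal variances. The first two results concern all resampling schemes that are equivariant and consistent in the sense of Section 2.2.

1. **Existence.** For almost every design and $2\le K\le m$, an exact matrix with $2^{K-1}$ rows exists if and only if $n\ge Km$ (Theorem 1). Thus each halving of the smallest attainable level costs $m$ observations. The proof is a Fourier argument that needs no smoothness or linearity.
2. **Efficiency.** For well-conditioned Gaussian designs with $m/n\to\kappa\in(0,1/K)$ and linear observed statistics, the best efficiency available jointly for the coefficients is $(1-K\kappa)/(1-\kappa)$ (Theorem 2). Splitting the data into $K$ blocks is optimal.
3. **Approximate validity.** With Gaussian errors, comparable variances, a well-conditioned design and fixed $B$, the inactive sign-flipped scores are within $O(h\sqrt m)$ of an exchangeable matrix in total variation, where $h$ is the largest leverage. On some such designs the sum test has size tending to one when $h\sqrt m\to\infty$ (Theorem 3).

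Finite-sample tests of a single regression hypothesis are given by Lei and Bickel (2021), Guan (2024), Wen et al. (2025), Li et al. (2026) and Halkiewicz (2026). The cyclic permutation test of Lei and Bickel is the closest to our setting, and uses about $m/\alpha$ observations at level $\alpha$. We are not aware of an earlier converse that covers nonlinear and randomized resampling. The block construction itself is not new: see Hartigan (1969), Ibragimov and Müller (2010) and Canay et al. (2017).

Asymptotic results in growing dimension mostly concern particular statistics, such as contrasts and $F$ statistics (Mammen, 1993; Anatolyev and Sølvsten, 2023) or maxima (Chernozhukov et al., 2013). For the whole coefficient vector, Bickel and Freedman (1983) estimate the sampling law under conditions of the type $m^2/n\to0$. Theorem 3 requires Gaussian errors, but covers every statistic and reaches $m=o(n^{2/3})$.

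Section 2 gives the framework. Sections 3 and 4 treat exact and approximate resampling, and Section 5 the use of variable selection. All proofs are in the appendix.

## 2 Joint resampling in linear regression

Consider the model
$$Y=X\beta+\varepsilon,$$
where $X\in\mathbb R^{n\times m}$ is fixed and, until Section 5, has rank $m$ with $2\le m<n$. We write $X_j$ for column $j$, $X_{-j}$ for the other columns, and $R_{-j}$ for the projection onto the orthogonal complement of $X_{-j}$. The largest diagonal entry of the hat matrix is $h$. The words "almost every design" refer to Lebesgue measure, and the exceptional set never depends on the scheme. All functions are Borel measurable.

For $\mathcal S\subseteq\{1,\dots,m\}$, the hypothesis $H_{\mathcal S}$ states that $\beta_j=0$ for all $j\in\mathcal S$. Let $T=(T_j^b)$ be a $B\times m$ matrix of statistics, with $B\ge2$ and observed row $T^1$. Given a combining function $g$, put $T^b_{\mathcal S}=g(|T_j^b|:j\in\mathcal S)$ and reject $H_{\mathcal S}$ when
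$$T^1_{\mathcal S}>T_{\mathcal S}^{(\lceil(1-\alpha)B\rceil)},\tag{1}$$
where the parentheses denote order statistics.

### 2.1 Sign-flipped scores

A *flip* is a diagonal $n\times n$ matrix with diagonal entries $\pm1$. Let $F_1=I$, and let $F_2,\dots,F_B$ be independent uniform flips. The standardized scores used by Vesely et al. (2022) are
$$T_j^b=\frac{(R_{-j}F_bz_j)^\top Y}{\|R_{-j}F_bz_j\|},\qquad z_j=\frac{R_{-j}X_j}{\|R_{-j}X_j\|},\tag{2}$$
with $0/0=0$. The observed score $z_j^\top Y$ is a multiple of the least squares estimate of $\beta_j$.

### 2.2 Resampling schemes

A *scheme* is a possibly randomized rule, that is, a Markov kernel, which maps $y\in\mathbb R^n$ to a matrix $T$ and satisfies two assumptions. It may depend on $X$ in any way.

**Assumption 1 (equivariance).** *The rule also returns a $B\times m$ matrix of slopes $C$, belonging to a fixed finite set. If $(T,C)$ is the output at $y$, then the output at $y+X\gamma$ has the law of $(T+C\operatorname{diag}(\gamma),C)$.*

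**Assumption 2 (consistency).** *The slopes satisfy $|C_j^1|>|C_j^b|$ for all $j$ and all $b\ge2$.*

By the first assumption, each column responds only to its own coefficient. By the second, the observed entry of column $j$ becomes the largest in absolute value as $|\beta_j|\to\infty$.

A scheme is *centered* if $C_j^b=0$ for $b\ge2$. A collection of rows is *linear* if their entries are $T_j^b=w_{jb}^\top y$, where the vectors $w_{jb}\perp X_{-j}$ have a joint law that does not depend on $y$.

The scores (2) form a scheme with linear rows, once we discard flips that reproduce an observed score up to sign. Residual and wild bootstraps of any regression-equivariant estimator, with rows $\hat\beta$ and $\hat\beta^*-\hat\beta$, are centered schemes. Studentized and penalized statistics are in general not covered.

We call a scheme *exact* for a class of error laws if, under $\beta=0$ and each law in the class,
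$$P\Big(g(|T^1|,U_1)>\max_{b\ge2}g(|T^b|,U_b)\Big)=\frac1B\tag{3}$$
for every $g$ that is increasing in each argument, and strictly so in the last. Here $U_1,\dots,U_B$ are independent uniform variables, which allow for jittering and tie breaking.

**Lemma 1.** *A scheme is exact if and only if, under $\beta=0$ and each law in the class, the rows $|T^1|,\dots,|T^B|$ are exchangeable after rows $2,\dots,B$ are randomly shuffled. In that case (1) has level $\alpha$ for every $\alpha$, every true $H_{\mathcal S}$ and every $g$.*

## 3 Exact resampling

We first describe a simple exact scheme. We then show that it is optimal both in the number of observations it needs and in efficiency.

### 3.1 Block flips

Partition the observations into $K\ge2$ blocks, on each of which the design has rank $m$. Let $\hat\beta^k$ be the least squares estimate from block $k$, and define
$$T^s=\frac1K\sum_{k=1}^Ks_k\hat\beta^k,\qquad s\in\mathcal G\subseteq\{-1,1\}^K.\tag{4}$$
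The observed row corresponds to $s=(1,\dots,1)$.

We use two groups $\mathcal G$. The group $\{s:s_1=1\}$ gives a scheme with $B=2^{K-1}$. If $K$ is a power of two, the rows of the Sylvester–Hadamard matrix give a centered scheme with $B=K$. The second choice is an oracle subgroup in the sense of Koning and Hemerik (2024).

**Proposition 1.** *Both schemes are exact for all independent errors symmetric about zero. If $K^3h\le1/36$, there is a partition for which, when $\operatorname{var}(\varepsilon)=\sigma^2I$, the observed row satisfies*
$$\operatorname{var}(T^1)\preceq(1+18K^2h)\,\sigma^2(X^\top X)^{-1}.$$

For fixed $K$, the observed row is therefore asymptotically as efficient as least squares on every sequence of designs with $h\to0$. The partition comes from the theorem of Marcus, Spielman and Srivastava (2015), which does not provide a fast algorithm. Exactness holds for any partition into blocks of full rank.

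### 3.2 Existence

Fix any non-empty open set of variance vectors in $(0,\infty)^n$. Let $\mathcal E$ be the class of laws $\mathcal N_n(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2))$ with variances in this set. For example, all variances may be confined to $(0.99,1.01)$.

**Theorem 1.**

*(a) For almost every design, each scheme that is exact for $\mathcal E$ satisfies*
$$n>(m-1)\lceil1+\log_2B\rceil .$$
*If $B=2^{K-1}$ and $2\le K\le m$, such a scheme exists if and only if $n\ge Km$.*

*(b) For every design, a centered scheme can be exact for $\mathcal E$ only if the observations can be partitioned into $B$ blocks of rank $m$. If $B$ is a power of two, this condition is also sufficient.*

*(c) For almost every design, no scheme with observed row $(z_j^\top Y)_j$ is exact for $\mathcal E$.*

*(d) For almost every design, a centered scheme that is exact for all i.i.d. errors with a density exists if and only if $n\ge Bm$.*

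Rejection at level $0.05$ needs $B\ge20$, so part (a) requires $n>6(m-1)$. Parts (a) and (b) give the same requirement for the small class $\mathcal E$ as for all symmetric errors. Part (c) shows that changing only the resampled rows of (2) cannot give exactness. Part (d) shows that a sample size of the order used by Lei and Bickel (2021) is necessary for every centered joint scheme under i.i.d. errors.

### 3.3 Efficiency

For a non-zero $w\perp X_{-j}$, define
$$e_j(w)=\frac{(w^\top X_j)^2}{\|w\|^2\,\|R_{-j}X_j\|^2}.$$
Under equal variances, this is the efficiency of $w^\top Y$ for $\beta_j$ relative to least squares.

**Theorem 2.** *Fix $K\ge2$. Let the rows of $X$ be independent $\mathcal N_m(0,\Omega)$ vectors, where $\Omega$ has condition number at most $\Lambda$, and let $m/n\to\kappa\in(0,1/K)$. Put*
$$e^*=\frac{1-K\kappa}{1-\kappa}.$$

*(a) For every $\eta>0$ there is a constant $q=q(\eta,K,\kappa,\Lambda)$ such that the following holds for $X$ with probability tending to one. Take any scheme that is exact for $\mathcal E$ given $X$ and has a linear observed row. Suppose that $B>2^{K-2}$, or that the scheme is centered and $B\ge K$. Then, almost surely,*
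$$e_j(w_{j1})\le e^*+\eta\quad\text{for all but at most }q\text{ indices }j.$$
*If all rows are linear, the same bound holds for all non-zero $w\in\operatorname{span}(w_{j1},\dots,w_{jB})$.*

*(b) For any fixed partition into blocks of size $n/K+O(1)$, the observed row of (4) satisfies $\max_j|e_j-e^*|\to0$ in probability.*

In the first statement of (a), the resampled rows may be nonlinear and the scheme may be tailored to the realized design. For example, with ten observations per variable and level $0.05$, we have $K=6$ and $e^*=4/9$.

## 4 Approximate resampling

By Theorem 1(c), the scores (2) can in general be only approximately valid under unequal variances. We now find how many variables they can accommodate. Let $Z=(z_1,\dots,z_m)$, so that $Z^\top Z$ is the correlation matrix of the least squares estimates under equal variances.

**Theorem 3.** *Let $T$ be given by (2), with $B$ fixed and $\varepsilon\sim\mathcal N_n(0,\Sigma)$ for a diagonal $\Sigma$.*

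*(a) Suppose that the eigenvalues of $\Sigma$ and $Z^\top Z$ lie in $[1/\Lambda,\Lambda]$. Then the columns of $T$ with $\beta_j=0$ are jointly within total variation distance $c\,h\sqrt m$ of a matrix with i.i.d. Gaussian rows, where $c$ depends only on $B$ and $\Lambda$. Hence, for every true $H_{\mathcal S}$ and every $g$, the test (1) rejects with probability at most*
$$\alpha+c\,h\sqrt m.$$

*(b) Let $\alpha B\in\{1,\dots,B-1\}$, $\beta=0$, and let $g$ be the sum. For each even $m$ and each multiple $k$ of four, there are a design with orthonormal columns, $n=km/2$ and $h=2m/n$, variances in $\{1,2\}$, and a set $\mathcal S$ with the following property. If $k\to\infty$ and $h\sqrt m\to\lambda\in(0,\infty]$, the lower limit of the rejection probability exceeds $\alpha$. If $\lambda=\infty$, the rejection probability tends to one.*

For leverages of order $m/n$, the condition $h\sqrt m\to0$ is $m=o(n^{2/3})$. The same exponent appears in the chi-squared approximation of likelihood ratios (Portnoy, 1988).

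The example in (b) is a collection of unbalanced two-sample comparisons. Each individual test is asymptotically exact, but errors of order $h$ accumulate in the sum. This does not contradict the results of Vesely et al. (2022) for fixed sets and equal variances.

## 5 High-dimensional regression

Now let $m$ be arbitrary, and split the observations into fixed sets $\mathcal D_0$ and $\mathcal D$. Use any rule on $\mathcal D_0$ to select variables $\mathcal A$. Using only $X$ and $\mathcal A$, partition $\mathcal D$ into $K$ blocks of rank $|\mathcal A|$. Compute (4) for the selected variables and set the other columns to zero. If no such partition exists, reject nothing.

**Corollary 1.** *Suppose that the errors are independent and symmetric about zero, and that $\mathcal A$ misses an active variable with probability at most $\pi$. For any prespecified combining functions, closed testing based on (1) rejects a true intersection hypothesis with probability at most $\alpha+\pi$.*

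The true discovery bounds of Goeman and Solari (2011) then hold simultaneously for all subsets with probability at least $1-\alpha-\pi$.

With equal halves and $K=6$, the procedure accepts up to $n/12$ selected variables for almost every design. By Theorem 1(a), no exact scheme on $\mathcal D$ with 32 rows accepts more, provided that at least six are selected. The bound $n/2$ permitted by Vesely et al. (2022) is thus too large for an exact scheme on the test half when variances may differ.

## 6 Discussion

We have found three regimes for reusing one resampling matrix across all subsets and combining functions. Under the conditions of Theorem 3 and with leverages $O(m/n)$, sign-flipped scores suffice when $m=o(n^{2/3})$. When $m=o(n)$, block flips are exact and their observed row is asymptotically efficient. When $m$ is proportional to $n$, exactness on Gaussian designs has a cost that block flips minimize among schemes with a linear observed row.

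The lower bounds concern exact schemes satisfying Assumptions 1 and 2. They do not exclude conservative tests, or asymptotic calibrations of a particular statistic. We do not know whether Theorem 2 extends to nonlinear observed rows. Corollary 1 uses a single selection split, and we make no claim about scores summed over overlapping splits with response-dependent selection.

## Appendix: Proofs

### A.1 Standard facts

We use the following results.

1. **Completeness** (Lehmann and Romano, 2005, Section 4.3). A bounded function of $(y_1^2,\dots,y_n^2)$ with mean zero under every law in $\mathcal E$ vanishes almost everywhere. So does a bounded permutation-symmetric function with mean zero under every i.i.d. law with a density. The use of completeness to characterize exact tests goes back to Lehmann and Stein (1949).

2. **Spectrum.** A bounded function $\psi$ on $\mathbb R^n$ can be written as $\psi(y)=\int e^{i\xi^\top y}\nu(d\xi)$ for a tempered distribution $\nu$. Its spectrum is the support of $\nu$. If $\psi(y+V\gamma)=e^{i\gamma^\top d}\psi(y)$ for all $\gamma$, then $(e^{i\gamma^\top V^\top\xi}-e^{i\gamma^\top d})\nu=0$ for all $\gamma$. Hence the spectrum lies in $\{\xi:V^\top\xi=d\}$.

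3. **Partitions** (Marcus, Spielman and Srivastava, 2015, Corollary 1.5). If $\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le h$, the indices can be partitioned into $K$ sets, on each of which $\sum u_iu_i^\top\preceq(K^{-1/2}+h^{1/2})^2I$.

### A.2 Exact resampling

**Proof of Lemma 1.** Shuffle rows $2,\dots,B$ and write $x_b=|T^b|$. Exchangeability implies (3), since ties have probability zero. By Assumption 1, the columns in a true $\mathcal S$ have the same law as under $\beta=0$. At most $\lfloor\alpha B\rfloor$ rows exceed the order statistic in (1), so exchangeability also gives the last claim.

Conversely, assume (3). Let $f,u$ be positive decreasing functions on $[0,\infty)^m$ with $f+u<1$, and put $\Psi(f)=B^{-1}\mathbb E\prod_bf(x_b)$. Fix $r\in(0,1]$. Let $G_x$ be the piecewise linear distribution function that takes the values
$$0,\quad f(x),\quad (f+ru)(x),\quad 1$$
at the points $0,1,2,3$. The function $g(x,U)=G_x^{-1}(U)$ is allowed in (3), and the probability there is $\mathbb E\int_0^3\prod_{b\ge2}G_{x_b}\,dG_{x_1}$.

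Repeat the construction with the value at the point $1$ replaced by $(f+ru)(x)/2$. Both probabilities equal $1/B$, and the contributions of $[2,3]$ agree. Equating the contributions of $[0,2]$ gives
$$\Psi(f)+\int_0^r\mathbb E\Big[u(x_1)\prod_{b\ge2}(f+\rho u)(x_b)\Big]d\rho=\Psi(f+ru).$$
Differentiating at $r=0$,
$$\mathbb E\Big[u(x_1)\prod_{b\ge2}f(x_b)\Big]=\frac1B\sum_{c=1}^B\mathbb E\Big[u(x_c)\prod_{b\ne c}f(x_b)\Big].$$

By scaling and limits, this holds for all bounded non-negative decreasing $f,u$. Take $f=\sum_{b\ge2}\lambda_bf_b$ and compare the coefficients of $\prod_{b\ge2}\lambda_b$. The law of $(x_1,\dots,x_B)$ and its full symmetrization then give the same mean to $u(x_1)\prod_{b\ge2}f_b(x_b)$. Taking indicators of lower orthants shows that the two laws coincide. ∎

**Proof of Proposition 1.** The slope of row $s$ is $K^{-1}\sum_ks_k$. Neither group contains $(-1,\dots,-1)$, so Assumptions 1 and 2 hold. Under $\beta=0$, multiplying the errors of block $k$ by $s'_k$, for some $s'\in\mathcal G$, preserves their law and maps $T^s$ to $T^{ss'}$. This action on rows is transitive, which proves (3).

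For the variance bound, change coordinates so that $X^\top X=I$. Let $G_k$ be the Gram matrices of the blocks given by Fact 3. Then $KG_k\preceq(1+\theta)I$ with $\theta=3\sqrt{Kh}$. Since $\sum_kG_k=I$, the eigenvalues of $KG_k$ lie in $[a,b]$, where $a=1-(K-1)\theta\ge1/2$ and $b=1+\theta$. On this interval $1/x\le(a+b-x)/(ab)$. Therefore
$$\frac1{K^2}\sum_kG_k^{-1}\preceq\frac{a+b-1}{ab}I=\Big(1+\frac{(K-1)\theta^2}{ab}\Big)I\preceq(1+18K^2h)I.\qquad∎$$

The next lemma is the main step of both lower bounds. It shows that exactness requires contrasts orthogonal to $B$ flipped copies of the nuisance variables.

**Lemma 2.** *If a scheme is exact for $\mathcal E$, there are flips $F_1,\dots,F_B$ and vectors $w_{jc}$ such that, for all $j,b,c$,*
$$X_{-j}^\top F_bw_{jc}=0,\qquad |X_j^\top F_bw_{jb}|>|X_j^\top F_bw_{jc}|\quad\text{if }c\ne b.\tag{5}$$
*The last quantity is zero for a centered scheme. If the observed row is linear, or all rows are, then almost surely the realized coefficient vectors of these rows can be used in (5), with flips that may depend on them.*

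*Proof.* Shuffle rows $2,\dots,B$. Then multiply each entry of $T$, and its slope, by an independent random sign. This gives a scheme whose signed rows are exchangeable, by Lemma 1. The conclusion is unaffected by these changes, up to relabeling.

*Step 1: symmetrization.* For $t\in\mathbb R^{B\times m}$, define
$$\phi_{t,C}(y)=\mathbb E\big[e^{i\langle t,T\rangle}\mathbf 1\{\text{the slopes equal }C\}\mid y\big],\qquad \bar\phi_t(y)=2^{-n}\sum_F\sum_C\phi_{t,C}(Fy).$$
Under a law in $\mathcal E$, the mean of $\bar\phi_t$ is the characteristic function of $T$ at $t$. Let $\pi_b$ exchange rows $1$ and $b$. Exchangeability and Fact 1 give
$$\bar\phi_t=\bar\phi_{\pi_bt}\quad\text{almost everywhere},\qquad b=1,\dots,B.\tag{6}$$

*Step 2: the spectrum.* Put $d(C,t)=(\sum_bC_j^bt_j^b)_{j\le m}$. By Assumption 1, the function $y\mapsto\phi_{t,C}(Fy)$ satisfies Fact 2 with $V=FX$ and $d=d(C,t)$.

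For a choice $\omega=(F_b,C_{(b)})_{b\le B}$ of flips and slope matrices, let
$$A_\omega(t)=\{\xi:\ X^\top F_b\xi=d(C_{(b)},\pi_bt)\text{ for all }b\}.$$
There are finitely many choices. By (6), the spectrum of $\bar\phi_t$ lies in $\bigcup_\omega A_\omega(t)$.

The set of $t$ for which $A_\omega(t)$ is non-empty is a linear subspace. Call $\omega$ *complete* if this subspace is all of $\mathbb R^{B\times m}$. For $t$ outside finitely many proper subspaces,
$$\operatorname{spectrum}(\bar\phi_t)\subseteq\bigcup_{\omega\text{ complete}}A_\omega(t).\tag{7}$$

The inclusion extends to every $t$. Indeed, take $t_l\to t$ outside those subspaces. Then $\bar\phi_{t_l}\to\bar\phi_t$ pointwise and boundedly, hence as tempered distributions. For complete $\omega$, the set $A_\omega(t)$ is a translate of $A_\omega(0)$ by a linear function of $t$. A compact set that misses the union in (7) at $t$ therefore misses it at $t_l$ for large $l$.

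*Step 3: the vectors.* Since $\bar\phi_0=1$ has a non-empty spectrum, a complete $\omega$ exists. Let $t$ have a single non-zero entry, equal to one, in row $c$ and column $j$. Choose $w_{jc}\in A_\omega(t)$. Then $X_{-j}^\top F_bw_{jc}=0$, and $X_j^\top F_bw_{jc}$ is the entry of $C_{(b)}$ in row $\pi_b(c)$ and column $j$. This is the first row precisely when $c=b$. Assumption 2 gives (5), and the claim for centered schemes follows as well.

*Step 4: linear rows.* Let $\mathcal L$ be the space of matrices $t$ supported on the linear rows. For $t\in\mathcal L$, write $Wt=\sum_{j,c}t_j^cw_{jc}$, now using the scheme's own random coefficient vectors. Then $\bar\phi_t$ is the characteristic function of $FWt$, with $F$ an independent uniform flip. Its spectrum contains the support of the law of $Wt$.

By (7), almost surely every rational $t\in\mathcal L$ satisfies $Wt\in A_\omega(t)$ for some complete $\omega$. For fixed $W$ and $\omega$, this condition defines a subspace of $\mathcal L$. Finitely many proper subspaces cannot cover a dense set, so one complete $\omega$ works for all $t\in\mathcal L$. Use this $\omega$ in Step 3. ∎

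Call $X$ *generic* if the following holds for each $j$, each set $I$ of observations, each $B$ and all $s_i\in\{-1,1\}^B$. With $x_i$ denoting row $i$ of $X_{-j}$, the family $\{s_i\otimes x_i\}_{i\in I}$ has the largest rank that it can have over all designs. Almost every design is generic, since only countably many non-zero polynomials must be avoided. Taking all $s_i$ equal shows that any $m-1$ rows of $X_{-j}$ are then linearly independent.

**Lemma 3.** *Let $X$ be generic, assume (5), and fix $j$. Let $I$ be the union of the supports of $w_{j1},\dots,w_{jB}$. Put $s_i=((F_b)_{ii})_{b\le B}$, $L=\operatorname{span}\{s_i:i\in I\}$ and $r=\dim L$. Then*
$$\operatorname{span}\{s_i\otimes x_i:i\in I\}=L\otimes\mathbb R^{m-1},\qquad |I|>r(m-1),\qquad 2B\le2^r.$$

*Proof.* By (5), $I$ is non-empty. Choose a linear combination $w$ of $w_{j1},\dots,w_{jB}$ whose support is $I$. The first part of (5) gives
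$$\sum_{i\in I}w_i\,s_i\otimes x_i=0.\tag{8}$$
Thus each tensor lies in the span of the others. If some $s_i\otimes v$ were outside this span, replacing $x_i$ by $v$ would increase the rank, which contradicts genericity. This exchange argument, familiar from matroid union, proves the first claim. The second follows from the dependence (8).

Suppose that $F_b=\pm F_c$ on $I$ for some $b\ne c$. Then (5) gives the contradiction
$$|X_j^\top F_bw_{jb}|>|X_j^\top F_bw_{jc}|=|X_j^\top F_cw_{jc}|>|X_j^\top F_cw_{jb}|=|X_j^\top F_bw_{jb}|.$$
So the diagonals of $\pm F_1,\dots,\pm F_B$ are distinct on $I$. Choose $i_1,\dots,i_r\in I$ such that $s_{i_1},\dots,s_{i_r}$ is a basis of $L$. Each restricted diagonal is determined by its entries at these $r$ positions. As in Odlyzko (1988), this gives $2B\le2^r$. ∎

**Proof of Theorem 1.**

(a) Let $X$ be generic. The inequality follows from Lemmas 2 and 3. Now let $B=2^{K-1}$, so that $r\ge K$.

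If $r>K$, then $n>(K+1)(m-1)\ge Km-1$, because $m\ge K$.

If $r=K$, the diagonals of $\pm F_b$ show all $2^K$ sign patterns at $i_1,\dots,i_K$. For $i\in I$ write $s_i=\sum_ka_ks_{i_k}$. Then $(\sum_ka_k\epsilon_k)^2=1$ for every $\epsilon\in\{-1,1\}^K$, which forces $a_ka_l=0$ for $k\ne l$. Hence $s_i=\pm s_{i_k}$ for exactly one $k$, and $I$ splits into $K$ non-empty classes. Since the $s_{i_k}$ are independent, (8) gives a linear dependence among the $x_i$ within each class. Each class therefore has at least $m$ elements, and $n\ge Km$.

Conversely, for almost every design any $m$ rows are independent. If $n\ge Km$, Proposition 1 provides the scheme.

(b) By Lemma 2, the matrix with entries $X_l^\top F_bw_{jc}$, indexed by $(l,b)$ and $(j,c)$, is diagonal and invertible. Hence
$$\operatorname{rank}(F_1X,\dots,F_BX)=Bm.\tag{9}$$
Take a non-zero minor of order $Bm$ and apply the Laplace expansion along the $B$ groups of columns. A non-zero term gives $B$ disjoint sets of $m$ rows, each of rank $m$. The remaining rows can be assigned arbitrarily. Sufficiency follows from Proposition 1.

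(c) By Lemma 2, condition (5) would hold with $w_{11}=z_1$. As in Lemma 3, $F_1\ne\pm F_2$. So some flip $F\ne\pm I$ satisfies
$$X_{-1}^\top FR_{-1}X_1=0.$$
The left side is a rational function of $X$. It vanishes for all $X_1$ only if the column space of $X_{-1}$ is invariant under $F$. Since $F$ is not scalar and $1\le m-1<n$, some subspace of dimension $m-1$ is not invariant. The function is therefore not identically zero, and its zeros form a null set. There are finitely many flips.

(d) Repeat Steps 1–3 of Lemma 2, averaging over permutation matrices and using the second part of Fact 1. This gives (9) with permutation matrices in place of flips, so $n\ge Bm$.

For the converse we use the cyclic idea of Lei and Bickel (2021). Let $\Pi$ shift cyclically $B$ blocks of $\lfloor n/B\rfloor$ observations, and fix the rest. The matrix $(X,\Pi X,\dots,\Pi^{B-1}X)$ has full column rank when $X$ has rank $m$ and is supported on one block. It therefore has full column rank for almost every $X$. Regress $Y$ on this matrix, and let $T^b$ be the coefficient vector of $\Pi^{b-1}X$. This scheme is centered. Under $\beta=0$, replacing $\varepsilon$ by $\Pi\varepsilon$ shifts its rows cyclically, which proves (3). ∎

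**Proof of Theorem 2.** Put $\tau_j^2=1/(\Omega^{-1})_{jj}$, and let $g_j$ be $\tau_j$ times column $j$ of $X\Omega^{-1}$. These vectors have four properties.

- Each $g_j$ is standard normal.
- The difference $X_j-\tau_jg_j$ lies in the column space of $X_{-j}$.
- For any set $J$ of columns, $(g_j)_{j\in J}$ is independent of the remaining columns $X_{-J}$.
- The rows of $(g_1,\dots,g_m)$ are independent, with covariance at most $\Lambda I$.

In particular $\|R_{-j}X_j\|^2/\tau_j^2\sim\chi^2_{n-m+1}$. A union bound gives
$$\max_j\Big|\frac{\|R_{-j}X_j\|^2}{n\tau_j^2}-(1-\kappa)\Big|\to0\quad\text{in probability}.\tag{10}$$

(a) We first define an event that involves only $X$. Fix a set $J$ of $q$ columns and flips $F'_1,\dots,F'_K$. Let $V$ be the column space of $(F'_1X_{-J},\dots,F'_KX_{-J})$, and let $P^\perp$ project onto its orthogonal complement. Condition on $X_{-J}$ and suppose that $\dim V=K(m-q)$. Write $D=n-K(m-q)$.

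The variable $(\sum_{j\in J}\|P^\perp g_j\|^2)^{1/2}$ is a $\sqrt\Lambda$-Lipschitz function of standard normal variables, with mean at most $\sqrt{qD}$. By Gaussian concentration, it exceeds $\sqrt{qD}+\sqrt{2\Lambda(K+1)n}$ with probability at most $e^{-(K+1)n}$.

There are at most $2^{(K+1)n}$ choices of $J$ and the flips. With probability tending to one, every choice with $\dim V=K(m-q)$ therefore satisfies
$$\min_{j\in J}\frac{\|P^\perp g_j\|^2}{n}\le\Big(\sqrt{D/n}+\sqrt{2\Lambda(K+1)/q}\Big)^2.\tag{11}$$

Take a generic $X$ in this event and a scheme as in the theorem. Apply Lemma 2, and fix any set $J$ of $q$ columns. We claim that $K$ of the flips in (5) give $\dim V=K(m-q)$.

For a centered scheme with $B\ge K$, the claim follows from (9). If $B>2^{K-2}$, apply Lemma 3 to some $j\in J$. Then $r\ge K$, so $L$ projects onto $\mathbb R^K$ on some $K$ of its coordinates. The corresponding flips have the required property, because $L\otimes\mathbb R^{m-1}$ projects onto $\mathbb R^K\otimes\mathbb R^{m-q}$.

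Let $j\in J$, and let $w$ be one of the vectors in the statement. Then $w\perp X_{-j}$ by linearity, and $w\perp V$ by (5). Hence $w^\top X_j=\tau_jw^\top P^\perp g_j$, and
$$e_j(w)\le\frac{\tau_j^2\|P^\perp g_j\|^2}{\|R_{-j}X_j\|^2}.$$
Choose $q$ so that
$$\frac{\big(\sqrt{1-K\kappa}+\sqrt{2\Lambda(K+1)/q}\big)^2}{1-\kappa}<e^*+\eta.$$
By (10) and (11), with probability tending to one, every set of $q$ columns contains one that satisfies the asserted bound. So there are fewer than $q$ exceptions.

(b) For the observed row of (4) we have $w_{j1}^\top X_j=1$ and
$$\|w_{j1}\|^2=\frac1{K^2\tau_j^2}\sum_{k=1}^K\frac1{W_{jk}},\qquad W_{jk}\sim\chi^2_{n_k-m+1},$$
where $n_k$ is the size of block $k$. By a union bound, $W_{jk}/n\to1/K-\kappa$ in probability, uniformly in $j$ and $k$. Combining this with (10) proves the claim. ∎

### A.3 Approximate resampling

**Proof of Theorem 3(a).** The inactive columns do not depend on $\beta$, so we take $\beta=0$. Put $\delta=h\sqrt m$. We write $\lesssim$ for bounds with constants depending only on $B$ and $\Lambda$, and may assume that $\delta$ is below any such positive constant. Let $\|\cdot\|_F$ and $\|\cdot\|_4$ be the Frobenius and Schatten 4-norms, so that $\|SS'\|_F\le\|S\|_4\|S'\|_4$.

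*Step 1: small series.* Let $s_1,\dots,s_n$ be independent uniform signs. Call a matrix series $S=\sum_is_i\Theta_i$ *small* if
$$\mathbb E\|S\|_4^4\lesssim\delta^2,\qquad\sum_{i,l}\langle\Theta_i,\Theta_l\rangle^2\lesssim\delta^2.$$
The second sum is the squared Frobenius norm of the covariance matrix of $\operatorname{vec}(S)$.

Smallness is preserved by transposition, by multiplication by fixed matrices of bounded operator norm, and by taking the diagonal part. Indeed, these linear maps are bounded in both norms. It is also preserved by adding two series in the same signs, since the covariance of a sum is at most twice the sum of the covariances.

Let $\zeta_i$ be row $i$ of $Z$. As $Z$ and $X$ have the same column space, $\|\zeta_i\|^2\le\Lambda h$. Take $\Theta_i=v_i\zeta_i\zeta_i^\top$ with $0<v_i\le\Lambda$. Expanding the fourth moment gives $\mathbb E\operatorname{tr}S^4\le3\sum_{i,l}\operatorname{tr}(\Theta_i^2\Theta_l^2)$. Both quantities in the definition are then bounded by a constant times
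$$h^2\sum_{i,l}(\zeta_i^\top\zeta_l)^2=h^2\|Z^\top Z\|_F^2\lesssim\delta^2.$$
Thus $Z^\top FZ$ and $Z^\top\Sigma FZ$ are small for a uniform flip $F$.

*Step 2: the covariance given the flips.* We have $R_{-j}=I-Z(Z^\top Z)^{-1}Z^\top+z_jz_j^\top$. So the matrix with columns $R_{-j}F_bz_j$ is
$$A_b=F_bZ+ZM_b,\qquad M_b=\operatorname{Diag}(Z^\top F_bZ)-(Z^\top Z)^{-1}Z^\top F_bZ,$$
where $\operatorname{Diag}$ takes the diagonal part. Here $M_1=0$, and $M_b$ is small for $b\ge2$.

Let $N_b$ be the diagonal matrix of column norms of $A_b$. By Pythagoras' theorem, $I-N_b^2=\operatorname{Diag}(M_b^\top Z^\top ZM_b)$. Hence $\mathbb E\|I-N_b^2\|_F^2\lesssim\delta^2$.

With $\Gamma=Z^\top\Sigma Z$,
$$A_b^\top\Sigma A_c=Z^\top F_b\Sigma F_cZ+M_b^\top Z^\top\Sigma F_cZ+Z^\top F_b\Sigma ZM_c+M_b^\top\Gamma M_c.$$
Consequently the vector $(\Gamma^{-1/2}A_b^\top\varepsilon)_{b\le B}$ has conditional covariance $I+\Delta+Q_0$, with the following structure.

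- The symmetric matrix $\Delta$ has zero diagonal blocks. Its block $(b,c)$ is a small series in the diagonal entries of $F_bF_c$.
- Each block of $Q_0$ is a sum of at most three products of two small series.

It follows that $\mathbb E\|\Delta\|_4^4\lesssim\delta^2$ and $\mathbb E\|Q_0\|_F^2\lesssim\delta^2$.

Let $\mathcal H$ be the event that $\|\Delta\|_4$, $\|Q_0\|_F$ and all $\|I-N_b^2\|_F$ are below a sufficiently small constant, at most $1/2$. Markov's inequality gives $P(\mathcal H^c)\lesssim\delta^2$.

On $\mathcal H$ we have $T^b=N_b^{-1}A_b^\top\varepsilon$. The vector $(\Gamma^{-1/2}T^b)_b$ is then conditionally Gaussian with covariance $I+\Delta+Q$, where
$$\|Q\|_F\lesssim\|Q_0\|_F+\sum_b\|I-N_b^2\|_F.$$
By Pinsker's inequality, removing $Q$ changes this conditional law by $O(\|Q\|_F)$ in total variation. Thus the law of $(\Gamma^{-1/2}T^b)_b$ is within $O(\delta)$ of the mixture $P_1=\mathbb E[\mathcal N(0,I+\Delta)\mid\mathcal H]$.

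*Step 3: averaging over the flips.* The norm $\|\Delta\|_F$ need not be small, so we bound a second moment, as is done for covariance testing (Cai and Ma, 2013). Let primes denote an independent copy, and let $P_0=\mathcal N(0,I)$. Gaussian integration gives
$$1+\chi^2(P_1,P_0)=\mathbb E\big[\det(I-\Delta\Delta')^{-1/2}\mid\mathcal H\cap\mathcal H'\big].$$
On this event the operator norm of $\Delta\Delta'$ is at most $1/4$. Expanding the logarithm,
$$-\log\det(I-\Delta\Delta')\le\langle\Delta,\Delta'\rangle+\|\Delta\Delta'\|_F^2\le\langle\Delta,\Delta'\rangle+\|\Delta\|_4^2\|\Delta'\|_4^2.$$
The last term is at most one on the event, and has mean $O(\delta^2)$. By the Cauchy–Schwarz inequality, it remains to show that $\mathbb Ee^{\langle\Delta,\Delta'\rangle}\le1+O(\delta^2)$.

The exponent is a sum of $p=B(B-1)$ terms of the form $s^\top Ws'$. Here $s,s'$ are independent sign vectors, and $\|W\|_F^2\lesssim\delta^2$ by smallness. Since $\cosh x\le e^{x^2/2}$, replacing first $s$ and then $s'$ by standard normal vectors can only increase the exponential moment. Therefore
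$$\mathbb Ee^{p\,s^\top Ws'}\le\det(I-p^2W^\top W)^{-1/2}\le1+O(\delta^2).$$
Hölder's inequality over the $p$ terms gives the required bound.

Hence $\chi^2(P_1,P_0)\lesssim\delta^2$, and the rows of $T$ are within $O(\delta)$ of i.i.d. $\mathcal N_m(0,\Gamma)$ vectors in total variation. The test (1) has level $\alpha$ for such rows. ∎

**Proof of Theorem 3(b).** Take $m/2$ disjoint groups of $k$ observations. Each group has a small arm of size $k/4$ with variance $2$, and a large arm of size $3k/4$ with variance $1$. Two columns are supported on each group:

- the vector $u$, with all entries $k^{-1/2}$;
- the vector $z$, with entries $(3/k)^{1/2}$ on the small arm and $-(3k)^{-1/2}$ on the large arm.

The columns are orthonormal, and $h=4/k=2m/n$. Let $\mathcal S$ index the columns $z$. The statistics of different groups are i.i.d.

Within a group, $z^\top\Sigma z=7/4$ and $u^\top\Sigma u=5/4$. For $b\ge2$, put $\rho=u^\top F_bz$ and $\rho'=u^\top\Sigma F_bz$. Then $|\rho|\le\sqrt3/2$, and
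$$T_j^b=\frac{(F_bz-\rho u)^\top\varepsilon}{\sqrt{1-\rho^2}},\qquad\operatorname{var}(T_j^b\mid F_b)=\frac74+\frac{3\rho^2-2\rho\rho'}{1-\rho^2}.$$
We have $\mathbb E\rho^2=1/k$ and $\mathbb E\rho\rho'=7/(4k)$, while the fourth moments of $\rho$ and $\rho'$ are $O(k^{-2})$. Thus
$$\mathbb E(T_j^b)^2=\frac74-\frac1{2k}+O(k^{-2}).$$
Since $T_j^1\sim\mathcal N(0,7/4)$, conditional normality and Jensen's inequality give $\mathbb E|T_j^1|-\mathbb E|T_j^b|\ge c'/k$ for large $k$, with $c'>0$.

The conditional covariance matrix of $(T_j^1,\dots,T_j^B)$ is bounded and converges in probability to $(7/4)I$. By Lyapunov's central limit theorem, the centered sums $m^{-1/2}(T^b_{\mathcal S}-\mathbb ET^b_{\mathcal S})$ converge jointly to non-degenerate i.i.d. normal variables.

On this scale, the mean of the first sum exceeds the common mean of the others by at least $c'h\sqrt m/8$. The limiting rejection probability is a strictly increasing function of this shift. It equals $\alpha$ at zero and tends to one as the shift grows. Both claims follow. ∎

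### A.4 High-dimensional regression

**Proof of Corollary 1.** Condition on the responses in $\mathcal D_0$ and on $\mathcal A$, and suppose that $\mathcal A$ contains all active variables. The observations in $\mathcal D$ then follow a linear model in the selected variables, with independent symmetric errors.

By Proposition 1 and Lemma 1, the test (1) of the set of all inactive variables has conditional level $\alpha$; the zero columns do not affect exchangeability. Closed testing rejects a true hypothesis only if this test rejects. Adding the probability $\pi$ of missing an active variable completes the proof. ∎
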